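# Asymptotically Sharp Sample Sizes For Estimating All Inner Products From Random Projections, With And Without Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how many random projections are needed to estimate *all* inner products of $n$ points $u_1,\dots,u_n\in\mathbb R^D$, each within $\epsilon\|u_i\|\|u_j\|$, with probability $1-\delta$. The projection is linear and independent of the data. We let $\epsilon\to0$ and $n\to\infty$, with $\delta\le 1/2$ and $D\gg\epsilon^{-2}\log(n/\delta)$.

For the ordinary inner products of the projected points, the Bonferroni bound asks for $(8\log n+4\log\frac1\delta)/\epsilon^2$ projections. We prove that $(4\log n+4\log\frac1\delta)/\epsilon^2$ suffice for every data set. This is the number that the Bonferroni bound requires for the $n$ norms alone. The result covers normal and sparse random projections, and very sparse ones when no coordinate is too large.

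No projection distribution and no estimator can improve this number. If the marginal norms are known, as Li, Hastie and Church proposed, the optimum becomes $(4\log n+2\log\frac1\delta)/\epsilon^2$. In the worst case, therefore, margins halve the cost of confidence and leave the cost of the number of points unchanged.

**Keywords:** Random Projections, Marginal Norms, Lower Bounds, Bonferroni Bound, Gaussian Processes

## 1. Introduction

Let $\mathbf A\in\mathbb R^{n\times D}$ be a data matrix with nonzero rows $u_1,\dots,u_n$. A random projection draws $\mathbf R\in\mathbb R^{D\times k}$ and keeps only the vectors
$$v_i=\frac1{\sqrt k}\mathbf R^{\mathrm T}u_i\in\mathbb R^k .$$
We write
$$m_i=\|u_i\|^2,\qquad a_{ij}=u_i^{\mathrm T}u_j,\qquad \rho_{ij}=\frac{a_{ij}}{\sqrt{m_im_j}}$$
for the margins, inner products and cosines. The goal is to estimate the Gram matrix $\mathbf A\mathbf A^{\mathrm T}$ so that
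$$\mathbf{Pr}\left(|\hat a_{ij}-a_{ij}|\le\epsilon\sqrt{m_im_j}\ \text{ for all } i<j\right)\ge1-\delta\qquad\text{for every }\mathbf A. \tag{1}$$

Li, Hastie and Church (2006) showed that the margins give an estimator of $a_{ij}$ with smaller asymptotic variance than $v_i^{\mathrm T}v_j$. Using approximate tail bounds, they argued that this can lower the sample size $k$ in practice. They also noted that the Bonferroni (union) bound, which takes one from a single pair to all pairs, is conservative.

This leaves two questions. How much does the Bonferroni bound lose? How much can margins save, if the projection and the estimator are both chosen optimally?

### 1.1 Our Improvements

We answer both questions for the criterion (1), with small $\epsilon$, large $n$, and $D$ much larger than $k$. Table 1 gives the answers for $\delta=n^{-\gamma}$.

**Table 1:** The leading coefficient of $\epsilon^{-2}\log n$ in the sample size.

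| | Bonferroni bound | Achievable | Necessary for every $\mathbf R$ and estimator |
|---|---|---|---|
| Without margins | $8+4\gamma$ | $4+4\gamma$ | $4+4\gamma$ |
| With margins | $4+2\gamma$ | $4+2\gamma$ | $4+2\gamma$ |

The first column suggests that margins halve the sample size. At any fixed confidence level, this saving is entirely an artifact of the Bonferroni bound. The unmodified estimator $v_i^{\mathrm T}v_j$ is already optimal to leading order, even against estimators that use all margins and all projected rows jointly.

### 1.2 Related Techniques

The upper bound rests on a new inequality for a Gaussian bilinear form over arbitrary finite sets of unit vectors. Such a form is a non-convex spin glass, and we borrow several tools from that subject.

- The nested averages in Appendix A are those of the Parisi formula (see Guerra, 2003).
- The positive correlation of two overlaps is a weak form of synchronization (Panchenko, 2018). We obtain it by an integration by parts in the style of Ghirlanda and Guerra (1998).
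- Mourrat (2021) bounded non-convex free energies by working at the contact point with a test function.
- A small amount of side information is known to shrink conditional covariances (Montanari, 2008). Boursier et al. (2026), and the works they build on, control overlaps through a martingale along a single branch, without ultrametricity. We use a discrete version of this device.

The overlap concentration theorem of Boursier et al. uses a permutation symmetry of the configurations, which an arbitrary data set lacks. We instead maximize a moment of order $\frac12$ over weights on the data points. The second-order condition at the maximizer supplies exactly the missing variance.

### 1.3 Paper Organization

Section 2 recalls what is known, and Section 3 states the main theorem. Section 4 treats projections without margins. Section 5 treats margins and gives the lower bounds. Section 6 extends the upper bound to very sparse projections. The proofs follow the references.

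Throughout, $C$ and $c$ are positive constants, absolute unless stated otherwise, which may change from line to line.

## 2. Some Known Results On Estimating Inner Products

### 2.1 Moments

For i.i.d. $N(0,1)$ entries in $\mathbf R$, Li, Hastie and Church (2006) obtained
$$\mathrm{Var}(v_i^{\mathrm T}v_j)=\frac{m_im_j}{k}(1+\rho_{ij}^2).$$
Their maximum likelihood estimator with known margins has asymptotic variance
$$\frac{m_im_j}{k}\,\frac{(1-\rho_{ij}^2)^2}{1+\rho_{ij}^2}.$$
For unit vectors the worst variances are $2/k$ and $1/k$, respectively. Kang et al. (2026) relate estimators of this kind to control variates.

### 2.2 The Bonferroni Bound

Inner products obey the same Chernoff bounds as squared distances (see Kabán, 2015):
$$\mathbf{Pr}\left(|v_i^{\mathrm T}v_j-a_{ij}|\ge\epsilon\sqrt{m_im_j}\right)\le2\exp\left(-(1-O(\epsilon))\frac{k\epsilon^2}4\right).$$
The constant $\frac14$ is attained when $u_i=u_j$. Summing over pairs gives (1) with
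$$k=(1+o(1))\frac{8\log n+4\log(1/\delta)}{\epsilon^2}. \tag{2}$$
To our knowledge, (2) is the best previous margin-free bound for arbitrary data. For orthonormal data the coefficient of $\log n$ is known to be $4$ (Jiang, 2004; Cai and Jiang, 2011), but there all pairs have the smallest possible variance.

### 2.3 Lower Bounds

Preserving one norm requires $k=\Omega(\epsilon^{-2}\log\frac1\delta)$ (Jayram and Woodruff, 2013; Kane et al., 2011). Burr et al. (2018) found the sharp constant $4$ for one vector and the estimator $\|v\|^2$.

For $n$ points, the order of the optimal dimension is known even for data-dependent nonlinear embeddings (Larsen and Nelson, 2017; Alon and Klartag, 2017; Jain, 2026). These results leave constants unspecified, so they cannot measure the value of margins.

## 3. Summary Of Our Contributions

A *scheme* consists of an arbitrary distribution of $\mathbf R\in\mathbb R^{D\times k}$, not depending on $\mathbf A$, and an arbitrary measurable estimator, possibly randomized. A *margin-free* estimator sees $\mathbf R$ and $\mathbf A\mathbf R$. A *margin-constrained* estimator also sees $m_1,\dots,m_n$. Let $k_{MF}$ and $k_{MC}$ be the smallest $k$ for which a scheme of the respective type satisfies (1).

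**Theorem 1** *For every $\eta>0$ there is $c=c(\eta)>0$ with the following property. Suppose*
$$0<\epsilon\le c,\qquad n\ge1/c,\qquad 0<\delta\le\tfrac12,\qquad D\ge\frac{\log(n/\delta)}{c\,\epsilon^2}. \tag{3}$$
*Then, up to factors in $[1-\eta,1+\eta]$,*
$$k_{MF}=\frac{4\log n+4\log(1/\delta)}{\epsilon^2},\qquad k_{MC}=\frac{4\log n+2\log(1/\delta)}{\epsilon^2}.$$
*Normal random projections attain both values. The first is attained by $\hat a_{ij}=v_i^{\mathrm T}v_j$.*

Theorem 1 follows from Theorem 3, Lemma 4 and Theorem 5. The main new parts are the upper bound on $k_{MF}$ and the lower bound on $k_{MC}$. The upper bounds need no assumption on $D$.

## 4. Random Projections Without Marginal Norms

### 4.1 A Gaussian Inequality

Let $\mathbf G$ be a $D\times D$ matrix of i.i.d. $N(0,1)$ entries and let $\mathbf W=(\mathbf G+\mathbf G^{\mathrm T})/\sqrt2$. For normal projections, $\mathbf W$ is the limit in law of $\sqrt k\,(\mathbf R\mathbf R^{\mathrm T}/k-\mathbf I)$. The following inequality is proved in Appendix A.

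**Theorem 2** *Let $u_1,\dots,u_{n_1}$ and $w_1,\dots,w_{n_2}$ be any unit vectors in $\mathbb R^D$, and let $X_{ij}=u_i^{\mathrm T}\mathbf Ww_j$. For all $\beta\ge1$,*
$$\mathrm E\Big(\sum_{i,j}e^{\beta X_{ij}}\Big)^{1/2}\le\sqrt{n_1n_2}\,\exp\Big(\frac{\beta^2}4+C\beta^{8/5}\Big). \tag{4}$$

If every $X_{ij}$ had variance $1$, Jensen's inequality would give (4). The actual variances are $1+(u_i^{\mathrm T}w_j)^2$ and can all be close to $2$. The theorem says that the dependence among the pairs always compensates for this excess.

For $n_1=n_2=n\ge2$, taking $\beta=2\sqrt{\log n}$ gives
$$\mathrm E\max_{i,j}X_{ij}\le2\sqrt{\log n}+C(\log n)^{3/10}.$$
The Bonferroni bound gives only $\sqrt{8\log n}$.

**Remark** The compensation can be exact at every cosine $\rho\in[0,1]$. Take $u_i=w_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i$, with $e_0,\dots,e_n$ orthonormal. As $n\to\infty$,
$$n^{-2}\sum_{i,j}e^{\beta X_{ij}}\to\exp\Big(\beta\rho W_{00}+\frac{\beta^2}2(1-\rho^2)\Big)\quad\text{in }L^1 .$$
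Since $W_{00}$ has variance $2$, the square root of the limit has mean $e^{\beta^2/4}$, whatever $\rho$ is.

### 4.2 A Simultaneous Tail Bound

Suppose the entries $r$ of $\mathbf R$ are i.i.d. with
$$\mathrm E(r^2)=1,\qquad \mathrm E(e^{tr})\le e^{t^2/2}\quad\text{for all real }t. \tag{5}$$
This includes $N(0,1)$, random signs, and the sparse distribution of Achlioptas (2003). Appendix B transfers Theorem 2 to these projections.

**Theorem 3** *Assume (5), $0<\epsilon\le\frac14$ and $k\epsilon^2\ge1$. For any data matrix and any sets of rows $I_1,I_2$, of sizes $n_1,n_2$,*
$$\mathbf{Pr}\Big(\max_{i\in I_1,\,j\in I_2}\frac{|v_i^{\mathrm T}v_j-a_{ij}|}{\sqrt{m_im_j}}\ge\epsilon\Big)\le2\sqrt{n_1n_2}\,\exp\Big(-\frac{k\epsilon^2}4+Ck\epsilon^3+C(k\epsilon^2)^{4/5}\Big). \tag{6}$$
*In particular, let $\Lambda=\log(n/\delta)$. If $\epsilon\le c$ and $\Lambda\ge1/c$, then $\hat a_{ij}=v_i^{\mathrm T}v_j$ satisfies (1) whenever*
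$$k\ge\left(1+C\epsilon+C\Lambda^{-1/5}\right)\frac{4\Lambda}{\epsilon^2}. \tag{7}$$

Thus the number of pairs in the Bonferroni bound can be replaced by its square root, with the same leading term in the exponent.

### 4.3 Sample Covariance Matrices

For normal $\mathbf R$, the columns of $\mathbf A\mathbf R$ are $k$ independent samples from $N(0,\Sigma)$, where $\Sigma=\mathbf A\mathbf A^{\mathrm T}$. Their uncentered sample covariance is $\hat\Sigma_{ij}=v_i^{\mathrm T}v_j$. If $n\to\infty$ and $\log n=o(k)$, then (6) gives
$$\max_{i,j}\frac{|\hat\Sigma_{ij}-\Sigma_{ij}|}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}\le(2+o_P(1))\sqrt{\frac{\log n}k},$$
uniformly over all covariance matrices with positive diagonal. The constant $2$ is the one found by Jiang (2004) and Cai and Jiang (2011) for independent coordinates. Independence is therefore asymptotically the worst case, although it minimizes the variance of each off-diagonal entry.

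## 5. General Random Projections Using Marginal Norms

### 5.1 A Simple Estimator

With margins, an elementary estimator and the Bonferroni bound suffice. Put $\bar v_i=v_i/\sqrt{m_i}$ and
$$\hat a_{ij}=\sqrt{m_im_j}\;\frac{2\,\bar v_i^{\mathrm T}\bar v_j}{\|\bar v_i\|^2+\|\bar v_j\|^2}. \tag{8}$$
This is the classical correlation estimator for two normal variables of equal variance. Appendix C records the standard calculation behind the next lemma.

**Lemma 4** *For normal random projections, (8) satisfies (1) whenever $k\ge\log(n^2/\delta)/\log\cosh\epsilon$.*

Since $\log\cosh\epsilon=\epsilon^2/2-O(\epsilon^4)$, this gives the upper bound on $k_{MC}$.

### 5.2 Lower Bounds For All Projections And Estimators

A general estimator can be much stronger than one that treats each pair separately. It can exploit sparsity or low rank in the Gram matrix, and it can use the margins of other rows to learn the distortion caused by $\mathbf R$. The next theorem, proved in Appendix D, shows that these options do not improve the worst case.

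**Theorem 5** *For every $\eta>0$ there is $c=c(\eta)>0$ such that, under (3),*
$$k_{MC}\ge(1-\eta)\frac{4\log n+2\log(1/\delta)}{\epsilon^2},\qquad k_{MF}\ge(1-\eta)\frac{4\log n+4\log(1/\delta)}{\epsilon^2}.$$

For the first bound, we place half of the rows in each of two subspaces of dimension $O_\eta(\log n)$. All rows are unit vectors, and the geometry within each half is fixed. Only the relative position of the two subspaces is unknown. The margins reveal nothing about it, and it affects about $n^2/4$ inner products in nearly orthogonal ways.

## 6. Very Sparse Random Projections

Now let the entries of $\mathbf R$ be i.i.d., equal to $\pm\sqrt s$ with probability $\frac1{2s}$ each and to $0$ otherwise. Li, Hastie and Church (2006) recommended $s=\sqrt D$. For large $s$ the data must be spread over many coordinates. We use a condition of the type in Ailon and Chazelle (2009) and Matoušek (2008).

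**Theorem 6** *Let $n\ge2$, $\delta\le\frac12$ and $s\ge1$, and suppose*
$$\Delta:=s\max_i\frac{\|u_i\|_\infty^2}{m_i}\le\frac1{11\log(nk/\delta)}. \tag{9}$$
*If $\epsilon\le c$, $\Lambda\ge1/c$, and (7) holds with a sufficiently large absolute constant $C$, then with probability at least $1-\delta$,*
$$|v_i^{\mathrm T}v_j-a_{ij}|\le\epsilon\sqrt{m_im_j}\qquad\text{for all }i,j.$$

The proof is in Appendix B. For example, suppose no squared coordinate exceeds $B$ times the mean squared coordinate of its row. Then $s=\sqrt D$ is allowed once $\sqrt D\ge11B\log(nk/\delta)$.

## 7. Conclusion

For small $\epsilon$, large $n$ and $D\gg k$, the worst-case cost of all inner products is $4\epsilon^{-2}\log n$ projections plus a confidence term, to leading order. That term is $4\epsilon^{-2}\log\frac1\delta$ without margins and $2\epsilon^{-2}\log\frac1\delta$ with them.

These results concern the uniform additive criterion (1). Margins remain valuable for individual pairs with large cosines, and we make no claim about relative errors of distances. We have not optimized the constants or the exponent $1/5$ in (7), so (7) is an asymptotic statement and should not be used as a numerical rule for small $n$.

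## References

D. Achlioptas. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4), 2003.

N. Ailon and B. Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1), 2009.

N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *Proc. of FOCS*, 2017.

J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

M. Burr, S. Gao, and F. Knoll. Optimal bounds for Johnson-Lindenstrauss transformations. arXiv:1803.05350, 2018.

T. T. Cai and T. Jiang. Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *Annals of Statistics*, 39(3), 2011.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

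M. L. Eaton. *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, 1989.

S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. *Journal of Physics A*, 31, 1998.

F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics*, 233, 2003.

V. Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782, 2026.

T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson-Lindenstrauss transforms and streaming problems with subconstant error. *ACM Transactions on Algorithms*, 9(3), 2013.

T. Jiang. The asymptotic distributions of the largest entries of sample correlation matrices. *Annals of Applied Probability*, 14(2), 2004.

A. Kabán. Improved bounds on the dot product under random projection and random sign projection. In *Proc. of KDD*, 2015.

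D. Kane, R. Meka, and J. Nelson. Almost optimal explicit Johnson-Lindenstrauss families. In *Proc. of RANDOM*, 2011.

K. Kang, K. Wang, D. Zhang, R. Pratap, B. D. Verma, and B. H. W. Wong. It's all in the (exponential) family: An equivalence between maximum likelihood estimation and control variates for sketching algorithms. arXiv:2601.22378, 2026.

K. G. Larsen and J. Nelson. Optimality of the Johnson-Lindenstrauss lemma. In *Proc. of FOCS*, 2017.

P. Li, T. J. Hastie, and K. W. Church. Margin-constrained random projections and very sparse random projections. Manuscript, 2006.

J. Matoušek. On variants of the Johnson-Lindenstrauss lemma. *Random Structures and Algorithms*, 33(2), 2008.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

J.-C. Mourrat. Nonconvex interactions in mean-field spin glasses. *Probability and Mathematical Physics*, 2(2), 2021.

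D. Panchenko. Free energy in the Potts spin glass. *Annals of Probability*, 46(2), 2018.

## Appendix A. Proof of Theorem 2

Let $L=\lceil\beta^{8/5}\rceil$. For a pair $\alpha=(i,j)$, put
$$\rho_\alpha=u_i^{\mathrm T}w_j,\qquad \sigma_\alpha=(u_i,w_j)\in\mathbb R^{2D},\qquad M_\alpha=\frac{u_iw_j^{\mathrm T}+w_ju_i^{\mathrm T}}{\sqrt2}.$$
Then $X_\alpha=\langle\mathbf G,M_\alpha\rangle$ and $\|M_\alpha\|_F^2=1+\rho_\alpha^2$.

Split the pairs into at most $L$ classes, in each of which $\rho_\alpha$ lies in an interval of length $2/L$. The square root is subadditive, so it suffices to prove, for each nonempty class $S$,
$$2\log\mathrm E\Big(\sum_{\alpha\in S}e^{\beta X_\alpha}\Big)^{1/2}\le\log(n_1n_2)+2L+\Big(\frac12+CL^{-1/4}\Big)\beta^2. \tag{10}$$

### A.1 A Smoothed Functional

Define $T:\mathbb R^{2D}\to\mathbb R^S$ and $U:\mathbb R^D\to\mathbb R^S$ by $(Th)_\alpha=h^{\mathrm T}\sigma_\alpha$ and $(Ug)_\alpha=g^{\mathrm T}u_i$. Let $g\in\mathbb R^D$ and $h_1,\dots,h_L\in\mathbb R^{2D}$ be standard normal, independent of each other and of $\mathbf G$.

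With $\zeta_l=\frac12+\frac l{2L}$, define functions on $\mathbb R^S$ by
$$\Phi_L(x)=\log\sum_{\alpha\in S}e^{x_\alpha},\qquad \Phi_{l-1}(x)=\frac1{\zeta_l}\log\mathrm E\,e^{\zeta_l\Phi_l(x+Th_l)}\quad(1\le l\le L).$$
For $t\ge0$ and $\theta\in\mathbb R$, set
$$x_0=x+\sqrt t\,X+\theta Ug,\qquad x_l=x_{l-1}+Th_l,\qquad F(t,\theta,x)=2\log\mathrm E\,e^{\Phi_0(x_0)/2}.$$

Each $\Phi_l$ is smooth, with bounded derivatives of every positive order. This justifies the differentiations and integrations by parts below. By Hölder's inequality, each $\Phi_l$ is convex and $F$ is convex in $\theta$. Also, $F$ is even in $\theta$, and adding a constant to all coordinates of $x$ adds that constant to $F$.

Jensen's inequality gives $\Phi_l(x)\le\Phi_{l-1}(x)\le\log\mathrm E\,e^{\Phi_l(x+Th_l)}$. Since $\|\sigma_\alpha\|^2=2$ and $\mathrm{Var}(X_\alpha)\le2$, we obtain
$$2\log\mathrm E\Big(\sum_{\alpha\in S} e^{x_\alpha+\sqrt tX_\alpha}\Big)^{1/2}\le F(t,\theta,x)\le\Phi_L(x)+L+t+\frac{\theta^2}2. \tag{11}$$

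### A.2 Derivatives

A bar denotes the average over $l=0,\dots,L-1$. Consider the following density for $(\mathbf G,g,h_1,\dots,h_L,\alpha)$, relative to the normal law times counting measure on $S$:
$$e^{(\Phi_0(x_0)-F)/2}\cdot\prod_{l=1}^Le^{\zeta_l(\Phi_l(x_l)-\Phi_{l-1}(x_{l-1}))}\cdot e^{x_{L,\alpha}-\Phi_L(x_L)}=\exp\Big(x_{L,\alpha}-\frac12\overline{\Phi_l(x_l)}-\frac F2\Big). \tag{12}$$
The factors on the left are the successive conditional densities.

**In the rest of this appendix, $\mathbb E$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to the law (12).** A subscript $l$ on these symbols means conditioning on $(\mathbf G,g,h_1,\dots,h_l)$. We write $u,w,\sigma,M,\rho$ for the quantities attached to the random pair $\alpha$.

Let $p_l=\nabla\Phi_l(x_l)$ and $H_l=\nabla^2\Phi_l(x_l)$. Differentiating the definitions gives
$$p_{l-1}=\mathbb E_{l-1}p_l,\qquad H_{l-1}=\mathbb E_{l-1}H_l+\zeta_l\,\mathrm{Cov}_{l-1}(p_l), \tag{13}$$
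$$\nabla_xF=\mathbb Ep_0,\qquad\nabla^2_xF=\mathbb EH_0+\tfrac12\mathrm{Cov}(p_0).$$
Thus $p_l$ is the conditional law of $\alpha$ at level $l$.

The matrices $C_l=\mathrm{diag}(p_l)-p_lp_l^{\mathrm T}$ satisfy $C_L=H_L$ and $C_{l-1}=\mathbb E_{l-1}C_l+\mathrm{Cov}_{l-1}(p_l)$. Since $\frac12\le\zeta_l\le1$, induction gives
$$\tfrac12C_l\preceq H_l\preceq C_l. \tag{14}$$

For a fixed $\varphi\in\mathbb R^S$, let $\varphi_l=\mathbb E_l\varphi_\alpha$. Iterating (13),
$$\varphi^{\mathrm T}\nabla^2_xF\,\varphi=\mathbb E(\varphi_\alpha^2-\varphi_L^2)+\sum_{l=1}^L\zeta_l\,\mathbb E(\varphi_l^2-\varphi_{l-1}^2)+\tfrac12\mathrm{Var}(\varphi_0).$$
Summation by parts turns this into
$$\varphi^{\mathrm T}\nabla_x^2F\,\varphi+\tfrac12(\mathbb E\varphi_\alpha)^2=\mathbb E\varphi_\alpha^2-\tfrac12\,\mathbb E\,\overline{\varphi_l^2}. \tag{15}$$

The function $e^{F/2}$ solves the heat equation in $(t,x)$ associated with the covariance of $X$. Hence, for $t>0$, $\partial_tF$ is half the sum of the left side of (15), as $\varphi_\alpha$ runs over the $D^2$ entries of $M_\alpha$. Therefore
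$$\partial_tF=\frac12\Big(1+\mathbb E\rho^2-\frac12\,\mathbb E\,\overline{\|\mathbb E_lM\|_F^2}\Big). \tag{16}$$
We will show that, at a suitable maximizer, the last term cancels $\mathbb E\rho^2$ up to a small error.

### A.3 The Conditional Covariances Are Small

Put
$$y_l=\mathbb E_lu,\quad z_l=\mathbb E_lw,\quad b_l=(y_l,z_l)=T^{\mathrm T}p_l,\quad \Gamma_l=\mathrm{Cov}_l(\sigma),\quad K_l=T^{\mathrm T}H_lT.$$
By (14), $\frac12\Gamma_l\preceq K_l\preceq\Gamma_l\preceq2\mathbf I$.

The gradient in $h_l$ of the logarithm of the $l$th factor in the product in (12) is $\zeta_lb_l$. Gaussian integration by parts therefore gives, for smooth $f$ with bounded gradient,
$$\mathrm{Cov}_{l-1}(h_l,f)=\mathbb E_{l-1}\nabla_{h_l}f+\zeta_l\,\mathrm{Cov}_{l-1}(b_l,f).$$
Apply this to the coordinates of $b_l$, using $\nabla_{h_l}b_l=K_l$ and (13), and then to the coordinates of $h_l$. We get
$$\mathrm{Cov}_{l-1}(h_l,b_l)=K_{l-1},\qquad\mathrm{Cov}_{l-1}(h_l)=\mathbf I+\zeta_lK_{l-1}\preceq3\mathbf I.$$
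The Cauchy-Schwarz inequality, applied to each column of the first matrix, gives
$$\|K_{l-1}\|_F^2\le3\,\mathbb E_{l-1}\|b_l-b_{l-1}\|^2.$$

The martingale $b_l$ satisfies $\sum_l\mathbb E\|b_l-b_{l-1}\|^2\le2$. Also $\|\Gamma_l\|_F\le2\|K_l\|_F$. Consequently,
$$\gamma:=\mathbb E\,\overline{\|\Gamma_l\|_F}\le\sqrt{24/L}. \tag{17}$$

### A.4 The Maximizer

Let $\mu$ and $\nu$ be probability vectors on the indices $i$ and $j$, and let $x(\mu,\nu)_\alpha=\log\mu_i+\log\nu_j$. For a number $\omega>0$ chosen in A.6, maximize
$$J=F(t,\theta,x(\mu,\nu))-(\theta-\sqrt L)^2-\big(\tfrac12+\omega\big)t$$
over $t\in[0,\beta^2]$, $\theta\in\mathbb R$, $\mu$ and $\nu$.

By dominated convergence, $e^J$ extends continuously to weights that vanish. By (11), $e^J\to0$ uniformly as $|\theta|\to\infty$. So the maximum is attained. A zero weight has the same effect as deleting its index, and we delete all such indices. From now on, everything is evaluated at the maximizer.

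*Optimality in $\theta$.* Since $F$ is even and convex in $\theta$, any $|\theta|<\sqrt L$ is worse than $\theta=\sqrt L$. Thus $|\theta|\ge\sqrt L$. By the second-order condition and (14),
$$2\ge\partial_\theta^2F=\mathbb E\big[(Ug)^{\mathrm T}H_0(Ug)\big]+\tfrac12\mathrm{Var}(g^{\mathrm T}y_0)\ge\tfrac12\mathrm{Var}(g^{\mathrm T}u). \tag{18}$$

*Optimality in the weights.* Replace $\mu_i$ and $\nu_j$ by the normalizations of $\mu_ie^{\tau\phi_i}$ and $\nu_je^{\tau\psi_j}$, and differentiate at $\tau=0$. The first derivative shows that $i$ and $j$ have laws $\mu$ and $\nu$ under (12). The second derivative shows that, for $\varphi_\alpha=\phi_i+\psi_j$,
$$\varphi^{\mathrm T}\nabla_x^2F\,\varphi\le\mathrm{Var}(\phi_i)+\mathrm{Var}(\psi_j).$$

Let $\lambda_1,\lambda_2$ be real. Take $\phi_i$ and $\psi_j$ to be the same coordinate of $\lambda_1u_i$ and $\lambda_2w_j$, and sum over coordinates. By (15),
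$$\mathbb E\|\lambda_1u+\lambda_2w\|^2-\tfrac12\mathbb E\,\overline{\|\lambda_1y_l+\lambda_2z_l\|^2}-\tfrac12\|\lambda_1\mathbb Eu+\lambda_2\mathbb Ew\|^2\le\lambda_1^2(1-\|\mathbb Eu\|^2)+\lambda_2^2(1-\|\mathbb Ew\|^2).$$
Since $\frac12\|\lambda_1\mathbb Eu+\lambda_2\mathbb Ew\|^2\le\lambda_1^2\|\mathbb Eu\|^2+\lambda_2^2\|\mathbb Ew\|^2$, this implies
$$4\lambda_1\lambda_2\,\mathbb E\rho\le\lambda_1^2q_u+\lambda_2^2q_w+2\lambda_1\lambda_2q,$$
where
$$q_u=\mathbb E\,\overline{\|y_l\|^2},\qquad q_w=\mathbb E\,\overline{\|z_l\|^2},\qquad q=\mathbb E\,\overline{y_l^{\mathrm T}z_l}.$$
As $\lambda_1,\lambda_2$ are arbitrary, $(2\mathbb E\rho-q)^2\le q_uq_w$. Hence
$$q_uq_w+q^2\ge(2\mathbb E\rho-q)^2+q^2\ge2(\mathbb E\rho)^2. \tag{19}$$

### A.5 An Approximate Positive Correlation

Let $Y_l=\|y_l\|^2$ and $Z_l=\|z_l\|^2$, which lie in $[0,1]$. We claim that
$$\mathbb E\,\overline{Y_lZ_l}\ge q_uq_w-CL^{-1/4}. \tag{20}$$

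*Step 1: both sequences are almost increasing.* For $l<l'$ we have $Y_{l'}-Y_l\ge2y_l^{\mathrm T}(y_{l'}-y_l)$, and
$$\mathbb E|y_l^{\mathrm T}(y_{l'}-y_l)|\le\mathbb E|y_l^{\mathrm T}(u-y_l)|\le(\mathbb E\|\Gamma_l\|_F)^{1/2}. \tag{21}$$
The same bounds hold for $Z_l$, with $z_l$ and $w$. For $a,b\in[-1,1]$ we have $ab\ge-a_--b_-$, where $a_-=\max(-a,0)$. Therefore
$$\mathbb E\big(\overline{Y_lZ_l}-\overline{Y_l}\;\overline{Z_l}\big)=\frac1{L^2}\sum_{0\le l<l'<L}\mathbb E(Y_{l'}-Y_l)(Z_{l'}-Z_l)\ge-4\sqrt\gamma. \tag{22}$$

*Step 2: their averages are almost uncorrelated.* Let $f=\overline{Z_l}-q_w$ and $O=\overline{u^{\mathrm T}y_l}$. Then $\mathbb Ef=0$ and $|f|\le1$. The gradient in $g$ of the logarithm of (12) is $\theta(u-\frac12\overline{y_l})$. Integrating by parts in $g$, and using $\|u\|=1$,
$$\mathbb E\big[(g^{\mathrm T}u)f\big]=\mathbb E\big[u^{\mathrm T}\nabla_gf\big]-\frac\theta2\,\mathbb E(Of).$$
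By (18), the left side is at most $2$ in absolute value. The Jacobian of $z_l$ in $g$ is $\theta$ times a block of $K_l$, so $\|\nabla_gf\|\le2|\theta|\,\overline{\|\Gamma_l\|_F}$. Since $|\theta|\ge\sqrt L$,
$$|\mathbb E(Of)|\le4\gamma+4/\sqrt L.$$
By (21), $\mathbb E|O-\overline{Y_l}|\le\sqrt\gamma$. Thus
$$\big|\mathbb E\big(\overline{Y_l}\;\overline{Z_l}\big)-q_uq_w\big|=\big|\mathbb E\big(\overline{Y_l}\,f\big)\big|\le\sqrt\gamma+4\gamma+4/\sqrt L.$$
Together with (22) and (17), this proves (20).

### A.6 End Of The Proof

The matrix $M_l^\circ=(y_lz_l^{\mathrm T}+z_ly_l^{\mathrm T})/\sqrt2$ satisfies
$$\|M_l^\circ\|_F^2=Y_lZ_l+(y_l^{\mathrm T}z_l)^2\le2,\qquad\|\mathbb E_lM-M_l^\circ\|_F\le\sqrt2\,\|\mathrm{Cov}_l(u,w)\|_F\le\|\Gamma_l\|_F.$$
Using (17), (20), Jensen's inequality and (19), we get
$$\mathbb E\,\overline{\|\mathbb E_lM\|_F^2}\ge q_uq_w+q^2-CL^{-1/4}\ge2(\mathbb E\rho)^2-CL^{-1/4}.$$
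By the choice of $S$, $\mathrm{Var}(\rho)\le L^{-2}$.

Suppose the maximizer has $t>0$. Then (16) gives $\partial_tF\le\frac12+C_1L^{-1/4}$, where $C_1$ is absolute and does not depend on $\omega$. Optimality in $t$ requires $\partial_tF\ge\frac12+\omega$. We choose $\omega=2C_1L^{-1/4}$, which makes these inequalities incompatible.

Hence the maximizer has $t=0$, and (11) gives
$$\max J\le L+\max_\theta\Big(\frac{\theta^2}2-(\theta-\sqrt L)^2\Big)=2L.$$
Now evaluate $J$ at $t=\beta^2$, $\theta=\sqrt L$ and uniform weights on the original indices. The lower bound in (11) gives (10). This completes the proof of Theorem 2.

## Appendix B. Proofs of Theorems 3 and 6

By scaling, we may assume that all rows are unit vectors. Let $\alpha=(i,j)$ range over $I_1\times I_2$, let $X_\alpha=u_i^{\mathrm T}\mathbf Wu_j$, and let $\Psi(x)=(\sum_\alpha e^{x_\alpha})^{1/2}$.

For a mean-zero random array $\xi$ and a probability vector $p$, define
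$$V_p(\xi)=\frac14\sum_\alpha p_\alpha\mathrm E\xi_\alpha^2-\frac18\mathrm E\Big(\sum_\alpha p_\alpha\xi_\alpha\Big)^2 .$$

### B.1 A Replacement Lemma

**Lemma 7** *Let $\xi$ be a mean-zero array with $\max_\alpha\mathrm E(\xi_\alpha^6e^{|\xi_\alpha|/4})\le C_0$. Suppose $V_p(\xi)\le V_p(X)+\kappa$ for all $p$, where $\kappa\ge0$. Let $\xi^1,\dots,\xi^k$ be independent copies of $\xi$. If $0<\epsilon\le\frac14$ and $k\epsilon^2\ge1$, then for every real $z$,*
$$\mathbf{Pr}\Big(\max_\alpha\Big|\sum_{b=1}^k\xi^b_\alpha\Big|\ge z\Big)\le2\sqrt{n_1n_2}\exp\Big(-\frac{\epsilon z}2+\frac{k\epsilon^2}4+k\epsilon^2(\kappa+C\epsilon)+C(k\epsilon^2)^{4/5}\Big),$$
*where $C$ depends only on $C_0$.*

**Proof** We use Lindeberg's replacement method. Fix $x$, let $p_\alpha\propto e^{x_\alpha}$, and put
$$\phi(\lambda)=\frac{\Psi(x+\lambda\xi)}{\Psi(x)}=N(\lambda)^{1/2},\qquad N(\lambda)=\sum_\alpha p_\alpha e^{\lambda\xi_\alpha}.$$
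Then
$$\phi'''=N^{1/2}\Big(\frac{N'''}{2N}-\frac{3N'N''}{4N^2}+\frac{3(N')^3}{8N^3}\Big).$$
Hölder's inequality for the weights $p_\alpha e^{\lambda\xi_\alpha}/N$ gives $|\phi'''|\le2(\sum_\alpha p_\alpha\xi_\alpha^6e^{\lambda\xi_\alpha})^{1/2}$. By Taylor's formula,
$$\mathrm E\phi(\epsilon)=1+\epsilon^2V_p(\xi)+O(\epsilon^3),$$
uniformly in $x$. The same expansion holds for $X$, and $\mathrm E\Psi(x+\epsilon X)\ge\Psi(x)$ by convexity. Hence
$$\mathrm E\Psi(x+\epsilon\xi)\le e^{\kappa\epsilon^2+C\epsilon^3}\,\mathrm E\Psi(x+\epsilon X).$$
Replacing the $k$ arrays one at a time gives
$$\mathrm E\Psi\Big(\epsilon\sum_b\xi^b\Big)\le e^{k\epsilon^2(\kappa+C\epsilon)}\,\mathrm E\Psi(\epsilon\sqrt k\,X).$$
Apply Theorem 2 with $\beta=\epsilon\sqrt k$. Since $\Psi(x)\ge\exp(\frac12\max_\alpha x_\alpha)$, Markov's inequality bounds the upper tail. The array $-\xi$ satisfies the same hypotheses, which gives the lower tail. ∎

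### B.2 Proof of Theorem 3

Let $\mathbf r$ be a column of $\mathbf R$, and put $z_i=\mathbf r^{\mathrm T}u_i$ and $\xi_\alpha=z_iz_j-a_{ij}$. For i.i.d. entries with mean zero and unit variance, and any symmetric matrix $B$,
$$\mathrm{Var}(\mathbf r^{\mathrm T}B\mathbf r)=2\|B\|_F^2+(\mathrm Er^4-3)\sum_{e=1}^DB_{ee}^2.$$
The first term on the right is the variance of $\langle\mathbf W,B\rangle$. Therefore
$$V_p(\xi)-V_p(X)=(\mathrm Er^4-3)\sum_{e=1}^D\Big[\frac14\sum_\alpha p_\alpha u_{i,e}^2u_{j,e}^2-\frac18\Big(\sum_\alpha p_\alpha u_{i,e}u_{j,e}\Big)^2\Big], \tag{23}$$
and each bracket is nonnegative.

Expanding (5) at $t=0$ gives $\mathrm Er=0$ and $\mathrm Er^4\le3$. So we may take $\kappa=0$. Condition (5) also gives $\mathbf{Pr}(|z_i|>y)\le2e^{-y^2/2}$. Since $|z_iz_j|\le(z_i^2+z_j^2)/2$, the constant $C_0$ is absolute. Lemma 7 with $z=k\epsilon$ now gives (6).

For the last assertion, put $\omega=\epsilon+\Lambda^{-1/5}$. If $k\epsilon^2\ge4(1+C'\omega)\Lambda$ and $\omega$ is small, the exponent in (6) is at most $-(1+C'\omega)(1-4C\omega)\Lambda$. For $C'=8C+2$, this is at most $-(1+\omega)\Lambda\le-\Lambda-\log4$. The failure probability is then at most $\delta/2$.

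### B.3 Proof of Theorem 6

Now $z_i$ has variance one and is a sum of independent centered terms bounded by $\sqrt\Delta\le1$. Bernstein's inequality gives $\mathrm Ez_i^8\le C$ and
$$\mathbf{Pr}(|z_i|>y)\le2e^{-3y^2/8}\qquad\text{for }0\le y\le\Delta^{-1/2}.$$
The truncation $\tilde z_i=z_i\mathbf 1\{|z_i|\le\Delta^{-1/2}\}$ satisfies this tail bound for all $y\ge0$. By (9),
$$\mathbf{Pr}(\tilde z_i\ne z_i)\le2\Big(\frac\delta{nk}\Big)^4.$$
With probability at least $1-\delta/2$, none of the $nk$ projected values is changed by truncation.

Hölder's inequality gives $\|\tilde z_i\tilde z_j-z_iz_j\|_{L^2}\le C/k$. Put $\tilde\xi_\alpha=\tilde z_i\tilde z_j-\mathrm E(\tilde z_i\tilde z_j)$. Then
$$|\mathrm E(\tilde z_i\tilde z_j)-a_{ij}|\le C/k,\qquad|V_p(\tilde\xi)-V_p(\xi)|\le C/k.$$
Since $\mathrm Er^4=s$ and $s\sum_eu_{i,e}^2u_{j,e}^2\le\Delta$, equation (23) gives $V_p(\xi)\le V_p(X)+\Delta/4$.

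Apply Lemma 7 to $\tilde\xi$, with absolute $C_0$, $\kappa=\Delta/4+C/k$ and $z=k\epsilon-C$. The total failure probability is at most
$$\frac\delta2+2n\exp\Big(-\frac{k\epsilon^2}4+Ck\epsilon^2(\epsilon+\Delta)+C(k\epsilon^2)^{4/5}\Big).$$
Since $\Delta\le\Lambda^{-1/5}$, the last paragraph of B.2 bounds the second term by $\delta/2$.

## Appendix C. Proof of Lemma 4

Fix a pair with cosine $\rho$, and let $\hat\rho=\hat a_{ij}/\sqrt{m_im_j}$. If $|\rho|=1$, then $\hat\rho=\rho$ almost surely. Otherwise $\bar v_i+\bar v_j$ and $\bar v_i-\bar v_j$ are independent, and
$$\frac{1+\hat\rho}{1-\hat\rho}=\frac{\|\bar v_i+\bar v_j\|^2}{\|\bar v_i-\bar v_j\|^2}=\frac{1+\rho}{1-\rho}\cdot\frac\chi{\chi'},$$
where $\chi,\chi'$ are independent $\chi^2_k$ variables. Since $\tanh$ is $1$-Lipschitz, $|\hat\rho-\rho|\le\frac12|\log(\chi/\chi')|$.

With $b=e^{2\epsilon}$ and $\tau=(b-1)/(4b)$, the Chernoff bound gives
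$$\mathbf{Pr}(\chi>b\chi')\le\big((1-2\tau)(1+2b\tau)\big)^{-k/2}=(\cosh\epsilon)^{-k}.$$
Summing over both tails and all pairs bounds the failure probability by $n^2(\cosh\epsilon)^{-k}$.

## Appendix D. Proof of Theorem 5

### D.1 A Shift Lemma

We map the event on which an estimator succeeds to many disjoint events on which it fails.

**Lemma 8** *Let $(\theta,Y)$ have a Lebesgue density $\pi$. Let $\ell_1,\dots,\ell_N$ be linear functionals of $\theta$, and let $H_1,\dots,H_N$ be directions with $\ell_a(H_a)=1$ and $|\ell_b(H_a)|\le\eta'<1$ for $b\ne a$. Let $\epsilon'>0$, $t>\epsilon'/(1-\eta')$ and $J\ge t^{-2}$.*

*Suppose that for each $a$, with probability at least $0.9$, the function $\tau\mapsto\log\pi(\theta+\tau H_a,Y)$ is finite and $C^2$ on $[-t,t]$, with second derivative at least $-J$. If some estimators $\hat\ell_a(Y)$ satisfy*
$$\mathbf{Pr}\Big(\max_a|\ell_a(\theta)-\hat\ell_a(Y)|>\epsilon'\Big)\le\delta\le\tfrac12,$$
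*then*
$$\delta\ge\frac N4\exp\Big(-\frac{Jt^2}2-4t\sqrt J\Big). \tag{24}$$

**Proof** Fix $a$, and let $E_a$ be the event in the hypothesis. On the part of $E_a$ where the derivative at $\tau=0$ exceeds $4\sqrt J$, Taylor's formula gives
$$\pi(\theta+H_a/\sqrt J,\,Y)\ge e^{7/2}\pi(\theta,Y).$$
Translation preserves Lebesgue measure, so this part has probability at most $e^{-7/2}$. The same holds where the derivative is below $-4\sqrt J$.

Let $G_a$ be the part of $E_a$ on which all estimators succeed and the derivative is at most $4\sqrt J$ in absolute value. Then $\mathbf{Pr}(G_a)\ge0.4-2e^{-7/2}>\frac14$.

Put $e_b=\ell_b(\theta)-\hat\ell_b(Y)$. Split $G_a$ into the part with $e_a\ge0$ and the part with $e_a<0$. Translate $\theta$ by $tH_a$ on the first part and by $-tH_a$ on the second. By Taylor's formula, the probabilities of the two images sum to at least $\frac14\exp(-Jt^2/2-4t\sqrt J)$.

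On these images $|e_a|\ge t>\epsilon'$, while $|e_b|\le\epsilon'+\eta't<t$ for $b\ne a$. So the images lie in the failure event, and the index and sign of the largest error identify the image. All $2N$ images are therefore disjoint, which gives (24). ∎

### D.2 The Likelihood Of An Arbitrary Projection

Fix a small $\eta>0$. We prove Theorem 5 with $C\eta$ in place of $\eta$, which is enough. Below, $\epsilon$ is small and $n$ is large in terms of $\eta$.

Consider a scheme satisfying (1). We may assume $k\le4\epsilon^{-2}\log(n/\delta)$, since otherwise both bounds hold. By adding columns, we may also assume $k\ge\lceil\epsilon^{-2}\log n\rceil$. The bounds we derive exceed this value, so they also apply to the original $k$. By (3), we may assume $D\ge k/\eta$.

Choose a $D\times k$ matrix $Q$ with orthonormal columns whose span contains the columns of $\mathbf R$. Given $\mathbf R$, the matrix $\mathbf A\mathbf R$ is a function of $\mathbf AQ$.

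Our rows will have the form $V\Sigma^{1/2}x$, with $x\in\mathbb R^p$ fixed. Here $\Sigma$ is a random positive definite $p\times p$ matrix, and $V$ is an independent, uniformly random $D\times p$ matrix with orthonormal columns. Both are independent of $\mathbf R$. In our applications, $\sqrt p+4\le\eta\sqrt k/10$. The projected rows are determined by $\mathbf R$ and
$$Y=Z\Sigma^{1/2},\qquad Z=Q^{\mathrm T}V.$$

Whatever $\mathbf R$ is, $Z$ has the law of a $k\times p$ block of a uniformly random orthogonal matrix. We use two standard facts.

- For $p\le k$ and $k+p\le D$, this block has density proportional to $\det(\mathbf I-Z^{\mathrm T}Z)^{b/2}$ on $\{Z^{\mathrm T}Z\prec\mathbf I\}$, where $b=D-k-p-1$ (Eaton, 1989, Chapter 7).
- For a standard normal $N\times p$ matrix with $N\ge p$, each of the events $\{s_{\max}>\sqrt N+\sqrt p+4\}$ and $\{s_{\min}<\sqrt N-\sqrt p-4\}$ has probability at most $e^{-8}$. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values (Davidson and Szarek, 2001, Theorem II.13).

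By the first fact, the log density of $Y$ given $\Sigma$ is
$$l(\Sigma)=\text{const}-\frac{b+k}2\log\det\Sigma+\frac b2\log\det(\Sigma-Y^{\mathrm T}Y).$$
Write $V=G(G^{\mathrm T}G)^{-1/2}$ with $G$ standard normal. By the second fact, with probability at least $0.99$,
$$\|Z\|_{op}^2\le\Big(\frac{\sqrt k+\sqrt p+4}{\sqrt D-\sqrt p-4}\Big)^2\le(1+\eta)\frac kD. \tag{25}$$

Assume (25). Let $\hat H$ be symmetric, and suppose $\Sigma_\tau=\Sigma+\tau\hat H$ has its eigenvalues in $[1-\eta,1+\eta]$ for $|\tau|\le t$. Then
$$Y^{\mathrm T}Y\preceq\kappa\Sigma_\tau,\qquad\kappa=\frac{(1+\eta)^2}{1-\eta}\cdot\frac kD\le2\eta,$$
so $(\Sigma_\tau-Y^{\mathrm T}Y)^{-1}\preceq(1-\kappa)^{-1}\Sigma_\tau^{-1}$. The map $P\mapsto\mathrm{tr}(P\hat HP\hat H)$ is increasing on positive semidefinite matrices. Hence
$$\begin{aligned}\frac{d^2}{d\tau^2}l(\Sigma_\tau)&=\frac{b+k}2\mathrm{tr}\big[(\Sigma_\tau^{-1}\hat H)^2\big]-\frac b2\mathrm{tr}\big[((\Sigma_\tau-Y^{\mathrm T}Y)^{-1}\hat H)^2\big]\\&\ge-\frac12\Big[b\big((1-\kappa)^{-2}-1\big)-k\Big]\mathrm{tr}\big[(\Sigma_\tau^{-1}\hat H)^2\big]\\&\ge-(1+C\eta)\frac k2\|\hat H\|_F^2.\end{aligned} \tag{26}$$
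The last step uses $b((1-\kappa)^{-2}-1)\le2D\kappa(1-\kappa)^{-2}\le2(1+C\eta)k$.

### D.3 The Bound With Margins

Let $n'=\lfloor n/2\rfloor$, $d=\lceil5\eta^{-2}\log n\rceil$ and $p=2d$. Choose unit vectors $x_1,\dots,x_{n'}\in\mathbb R^d$ with $|x_i^{\mathrm T}x_j|\le\eta$ for $i\ne j$. They exist because a uniformly random pair violates this with probability at most $2e^{-d\eta^2/2}$. Since $d/k\le6\epsilon^2/\eta^2$, the condition on $p$ in D.2 holds.

Let the parameter $\theta$ be a $d\times d$ matrix with density proportional to $\exp(-\eta k\|\theta\|_F^2/2)$ on $\{\|\theta\|_{op}<2\eta\}$. Put
$$\Sigma=\begin{pmatrix}\mathbf I&\theta\\\theta^{\mathrm T}&\mathbf I\end{pmatrix},\qquad u_i=V\Sigma^{1/2}\binom{x_i}0,\qquad u_{n'+j}=V\Sigma^{1/2}\binom0{x_j}.$$
If $n$ is odd, repeat one row. All margins equal $1$, and
$$a_{i,n'+j}=\ell_{ij}(\theta):=x_i^{\mathrm T}\theta x_j.$$

The pair $(\theta,Y)$ is independent of $\mathbf R$. By averaging, we may fix $\mathbf R$ and the estimator's randomness while keeping the failure probability at most $\delta$. The estimates are then functions of $Y$.

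Apply Lemma 8 with $N=(n')^2$, $H_{ij}=x_ix_j^{\mathrm T}$, $\eta'=\eta$, $\epsilon'=\epsilon$ and $t=(1+2\eta)\epsilon$. The condition on the directions holds because
$$\ell_{i'j'}(H_{ij})=(x_{i'}^{\mathrm T}x_i)(x_j^{\mathrm T}x_{j'}).$$

By the second fact in D.2, with probability at least $0.99$,
$$\|\theta\|_{op}\le\frac{2\sqrt d+4}{\sqrt{\eta k}}\le\frac\eta2.$$
Truncating the normal prior only increases this probability. Since $t\le\eta/2$, the eigenvalue condition for (26) then holds along the whole segment.

The direction $H_{ij}$ changes two blocks of $\Sigma$, so $\|\hat H\|_F^2=2$. The log prior contributes $-\eta k$ to the second derivative. We may therefore take $J=(1+C\eta)k$.

Since $Jt^2\ge\log n$ is large, $4t\sqrt J\le\eta Jt^2$. Inequality (24) and $N\ge n^2/9$ give
$$(1+C\eta)\frac{k\epsilon^2}2\ge\log\frac{n^2}{36\,\delta}.$$
This is the first bound of Theorem 5.

### D.4 The Bound Without Margins

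Let $\theta_1,\dots,\theta_{n'}$ be independent, each with density proportional to $e^{-\eta k\theta_i^2/2}$ on $(-2\eta,2\eta)$. Let $V_1,\dots,V_{n'}$ be independent uniform unit vectors, and put
$$u_i=u_{n'+i}=\sqrt{1+\theta_i}\;V_i.$$
Again repeat one row if $n$ is odd. This gives $n'$ independent copies of the model in D.2, with $p=1$ and $\Sigma=1+\theta_i$. As in D.3, we may regard the estimates as functions of the observations $Y_1,\dots,Y_{n'}$.

Since $a_{i,n'+i}=1+\theta_i$, a successful estimator recovers every $\theta_i$ within $\epsilon'=(1+2\eta)\epsilon$. Apply Lemma 8 to the coordinate functionals and directions, with $N=n'$, $\eta'=0$ and $t=(1+3\eta)\epsilon$.

For each fixed $i$, both $|\theta_i|\le\eta/2$ and (25) hold with probability at least $0.9$. Now $\hat H=1$, so (26) allows $J=(1+C\eta)k/2$. Inequality (24) gives
$$(1+C\eta)\frac{k\epsilon^2}4\ge\log\frac n{12\,\delta}.$$
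This is the second bound, and the proof of Theorem 5 is complete.
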